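# On a Short Proof of the Convex Hull Theorem for Complementary Indicator Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonami, Lodi, Tramontani and Wiese described, in the original variables, the convex hull of two complementary indicator constraints over bounded boxes, when the constraint functions are convex and monotone in opposite directions in each coordinate. We give a short proof of their theorem under the same hypotheses. After an affine change of variables, it amounts to splitting a vector into its positive and negative parts. The proof uses no lifted formulation, no duality and no earlier convex hull theorem, and the theorem of Hijazi, Bonami, Cornuéjols and Ouorou on a single isotone on/off constraint follows as a special case. Under the same monotonicity condition, the argument also gives the convex hull when a third term, a box, allows both constraints to be off.

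## 1. Introduction

Many optimization models require a choice between two constraints. A typical one is

$$
\begin{aligned}
\min\ & f(x,z,\bar z)\\
\text{subject to } & [z=1]\implies [\,l_1\le x\le u_1,\ g_1(x)\le 0\,]\\
& [\bar z=1]\implies [\,l_0\le x\le u_0,\ g_0(x)\le 0\,]\\
& z+\bar z=1,\quad x\in\mathbb R^n,\quad z,\bar z\in\{0,1\}.
\end{aligned}
\tag{$P_0$}
$$

In machine scheduling, for instance, the two constraints express the two possible orders of a pair of jobs. The tightest convex relaxation of $(P_0)$ is the convex hull of its feasible set, and one would like to describe it without adding variables.

Bonami, Lodi, Tramontani and Wiese [3, Theorem 4] did so for finite bounds and convex functions $g_0,g_1$ such that, in each coordinate, one is non-decreasing and the other non-increasing. Their theorem makes two assertions. The hull can be computed by convexifying each on/off constraint separately, and it is the closure of a set given by explicit perspective inequalities.

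**Paper Contribution.** We prove both assertions directly. To each point with $0<z<1$ we attach one decomposition $x=za+\bar z b$, obtained from the positive and negative parts of a single vector. The perspective inequalities and bounds turn out to say exactly that $a$ and $b$ are feasible for their respective terms. Moreover, $a$ is feasible whenever the point lies in the hull of the first on/off constraint, and $b$ whenever it lies in the hull of the second. The theorem follows from these two facts. The same argument handles the "almost" complementary case $z+\bar z\le 1$, again for oppositely monotone functions.

**Paper Organization.** Section 2 reviews the earlier proofs and identifies the ideas we take from them. Section 3 contains the theorem, its proof and some consequences. Section 4 treats the almost complementary case, and Section 5 concludes.

## 2. Convex Hulls of Indicator Constraints

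The results in this section are recalled for comparison and credit. None of them is used in our proofs.

### 2.1. The lifted approach

Balas [2] for polyhedra, and Ceria and Soares [4] for convex sets, describe the hull of a union by introducing one copy of the variables for each term. Hijazi, Bonami, Cornuéjols and Ouorou [6] projected out the copies when one term is a box and the other is a box intersected with an isotone convex constraint.

The proof in [3] builds on both results. It applies the theorem of [6] twice to obtain the inequalities. It then writes the Ceria–Soares formulation of the joint hull in $3n+8$ variables and eliminates all but one vector $y$ of copies. Finally, it exhibits a feasible $y$ and passes to the limit in the lifted space.

The vector $za$ below is this same $y$, so the choice of decomposition is due to [3]. There it serves only to show that the inequalities are sufficient. We observe that a one-line comparison with any other decomposition shows that they are also necessary, which removes the need for [6]. Working with $a$ and $b$ directly removes the need for [4].

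### 2.2. The geometric approach

Vielma [7] recovers and generalizes the theorem within a theory of Cayley embeddings of convex sets. That route combines a support function criterion for writing a hull as an intersection of simpler hulls with a gauge description of those simpler hulls [7, Propositions 5 and 3]. The shifted vector that we call $w$, and the use of positive parts in formulations, both appear in [7].

The geometric fact behind our argument is also known. If $K,K'\subset\mathbb R^n_+$ are anti-blocking (convex, compact and closed downwards in $\mathbb R^n_+$), then $K-K'$ decomposes along the orthants. See Chappell, Friedl and Sanyal [5], and Artstein-Avidan, Sadovsky and Sanyal [1, Lemma 2.4]. Our contribution is to reduce the whole theorem of [3] to an elementary form of this fact, which we verify in the course of the proof.

## 3. Staying in the original variables: complementary disjunctions

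Let $N=\{1,\dots,n\}$, and write $\bar I=N\setminus I$ for $I\subseteq N$. Vectors are compared componentwise. For $v\in\mathbb R^n$ we put $v^+=\max\{v,0\}$ and $v^-=\max\{-v,0\}$, so that $v=v^+-v^-$. We denote by $v|_I$ the vector that equals $v$ on $I$ and $0$ elsewhere.

### 3.1. The theorem and its proof

**Definition 1** ([6]). *A function $g:\mathbb R^n\to\mathbb R$ is isotone if $N$ has a partition into sets $J_1(g)$ and $J_2(g)$ such that $g$ is non-decreasing in each coordinate of $J_1(g)$ and non-increasing in each coordinate of $J_2(g)$.*

A coordinate on which $g$ does not depend may be placed in either set. For $j\in\{0,1\}$, let $l_j,u_j\in\mathbb R^n$, let $g_j:\mathbb R^n\to\mathbb R$ be convex, and put

$$B_j=\{x\mid l_j\le x\le u_j\},\qquad C_j=\{x\in B_j\mid g_j(x)\le 0\}.$$

The sets $B_0,C_1,C_0,B_1$ are called $S_0,S_1,\bar S_0,\bar S_1$ in [3]. In the variables $(x,z,\bar z)$, the two on/off constraints are $\Gamma_0\cup\Gamma_1$ and $\bar\Gamma_0\cup\bar\Gamma_1$, where

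$$
\begin{aligned}
\Gamma_0&=B_0\times\{0\}\times[0,1], &\qquad \Gamma_1&=C_1\times\{1\}\times[0,1],\\
\bar\Gamma_0&=C_0\times[0,1]\times\{1\}, & \bar\Gamma_1&=B_1\times[0,1]\times\{0\}.
\end{aligned}
$$

They are linked by $L^==\{(x,z,\bar z)\mid z+\bar z=1\}$. For isotone $g_j$, $\{j,j'\}=\{0,1\}$, $I\subseteq N$ and $z>0$, let $q_I^{j,j'}=g_j\circ h_I^{j,j'}$, where

$$
\big(h_I^{j,j'}(x,z)\big)_i=
\begin{cases}
(l_j)_i & i\in I\cap J_1(g_j),\\
(u_j)_i & i\in I\cap J_2(g_j),\\
x_i-\frac{1-z}{z}(u_{j'})_i & i\in \bar I\cap J_1(g_j),\\
x_i-\frac{1-z}{z}(l_{j'})_i & i\in \bar I\cap J_2(g_j).
\end{cases}
$$

**Theorem 1** ([3, Theorem 4]). *Let $C_0$ and $C_1$ be non-empty, and let the convex functions $g_0,g_1$ be isotone with $J_1(g_0)=J_2(g_1)$. Then*

$$
\operatorname{conv}\big((\Gamma_0\cup\Gamma_1)\cap(\bar\Gamma_0\cup\bar\Gamma_1)\cap L^=\big)
=\operatorname{conv}(\Gamma_0\cup\Gamma_1)\cap\operatorname{conv}(\bar\Gamma_0\cup\bar\Gamma_1)\cap L^=
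=\operatorname{cl}(\Gamma^*),
\tag{1}
$$

*where*

$$
\Gamma^*=\left\{(x,z,\bar z)\in\mathbb R^{n+2}\ \middle|\
\begin{array}{ll}
z\,q_I^{1,0}(x/z,z)\le 0 & \forall\, I\subseteq N,\\
\bar z\,q_I^{0,1}(x/\bar z,\bar z)\le 0 & \forall\, I\subseteq N,\\
zl_1+\bar z l_0\le x\le zu_1+\bar z u_0,\\
z,\bar z>0,\quad z+\bar z=1
\end{array}\right\}.
$$

*Proof.* Call the first two sets in (1) $P$ and $R$. Clearly $P\subseteq R$. The set $P$ is the convex hull of the compact sets $C_1\times\{(1,0)\}$ and $C_0\times\{(0,1)\}$, so it is compact.

Replacing $x_i$ by $-x_i$ negates and swaps the bounds on $x_i$, and moves $i$ to the other index set for both functions. This merely reflects the points $h_I^{j,j'}$ and the sets in (1). We may therefore assume that $g_1$ is non-decreasing and $g_0$ is non-increasing in every coordinate.

Given $(x,z,\bar z)\in L^=$ with $0<z<1$, put

$$w=x-zl_1-\bar z u_0,\qquad a=l_1+\frac{w^+}{z},\qquad b=u_0-\frac{w^-}{\bar z}.$$

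Then $a\ge l_1$, $b\le u_0$ and $x=za+\bar z b$.

*(i) The point lies in $\Gamma^*$ if and only if $a\in C_1$ and $b\in C_0$.* By definition,

$$h_I^{1,0}(x/z,z)=l_1+\frac{w|_{\bar I}}{z},\qquad h_I^{0,1}(x/\bar z,\bar z)=u_0+\frac{w|_{\bar I}}{\bar z}.$$

The greatest of the vectors $w|_{\bar I}$ is $w^+$, and the least is $-w^-$. By monotonicity, the two families of inequalities in $\Gamma^*$ are thus equivalent to $g_1(a)\le0$ and $g_0(b)\le 0$. The bounds on $x$ read $-\bar z(u_0-l_0)\le w\le z(u_1-l_1)$. Since $l_j\le u_j$, they are equivalent to $b\ge l_0$ and $a\le u_1$.

*(ii) If the point lies in $R$, then $a\in C_1$ and $b\in C_0$.* It lies in the hull of the convex sets $\Gamma_1$ and $\Gamma_0$, so $x=za'+\bar z b'$ for some $a'\in C_1$ and $b'\in B_0$. Hence

$$w=z(a'-l_1)-\bar z(u_0-b')\le z(a'-l_1).$$

The right-hand side is non-negative, so it also bounds $w^+$. This says $l_1\le a\le a'$, and so $a\in C_1$. In the same way, the second hull gives $x=za''+\bar z b''$ with $a''\in B_1$ and $b''\in C_0$. Then $w^-\le\bar z(u_0-b'')$, so $b''\le b\le u_0$ and $b\in C_0$.

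By (i) and $x=za+\bar z b$, we have $\Gamma^*\subseteq P$. By (ii) and (i), every point of $R$ with $0<z<1$ lies in $\Gamma^*$. Such points are dense in $R$, because $R$ is convex, satisfies $0\le z\le 1$, and contains a point of $P$ with $z=\tfrac12$. Therefore

$$R\subseteq\operatorname{cl}(\Gamma^*)\subseteq P\subseteq R.\qquad\square$$

### 3.2. Consequences

Dropping the coordinate $\bar z=1-z$ in Theorem 1 gives the version with one indicator variable, [3, Corollary 2]. The main theorem of [6], which is an input to the proof in [3], now also follows.

**Corollary 1** ([6]). *Let $B_0$ and $C_1$ be non-empty, and let $g_1$ be convex and isotone. Then $\operatorname{conv}\big((B_0\times\{0\})\cup(C_1\times\{1\})\big)$ is the closure of*

$$
\left\{(x,z)\in\mathbb R^{n+1}\ \middle|\
\begin{array}{l}
z\,q_I^{1,0}(x/z,z)\le 0\quad\forall\, I\subseteq N,\\
zl_1+(1-z)l_0\le x\le zu_1+(1-z)u_0,\\
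0<z\le1
\end{array}\right\}.
$$

*Proof.* Apply Theorem 1 with $g_0\equiv-1$ and $J_1(g_0)=J_2(g_1)$, and drop $\bar z$. This gives the claim with $z<1$ in place of $z\le 1$. A point of the displayed set with $z=1$ has $x\in C_1$ (take $I=\emptyset$), so it already belongs to the hull. $\square$

**Observation 1.** *At a given point with $0<z<1$, step (i) identifies a most violated member of each family of $2^n$ inequalities. After the reflection, these are given by $I=\{i\mid w_i\le 0\}$ for $g_1$ and $I=\{i\mid w_i\ge0\}$ for $g_0$. Testing membership in $\Gamma^*$ thus takes $O(n)$ arithmetic operations and two function evaluations.*

**Observation 2.** *Convexity of $g_0$ and $g_1$ was used only to ensure that $C_0$ and $C_1$ are convex and compact. Theorem 1 therefore remains true, with the same proof, if "convex" is replaced by "quasi-convex and lower semicontinuous".*

The condition on the index sets is what allows one decomposition to be best for both constraints at once. It cannot be dropped, as the following example shows.

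**Example 1** ([3, Example 2]). *Let $B_0=B_1=[0,1]$, $g_0(x)=x-\frac12$ and $g_1(x)=x-\frac34$. At $z=\bar z=\frac12$, the first set in (1) gives $0\le x\le\frac58$, while the second gives $0\le x\le\frac34$.*

## 4. Staying in the original variables: "almost" complementary disjunctions

We now allow both constraints to be off. Let $B_{-1},B_0,B_1$ be non-empty bounded boxes, define $C_1$ and $C_{-1}$ from functions $g_1$ and $g_{-1}$ as above, and consider

$$T=\big(B_0\times\{(0,0)\}\big)\cup\big(C_1\times\{(1,0)\}\big)\cup\big(C_{-1}\times\{(0,1)\}\big).$$

For isotone convex functions and $C_{\pm1}\subseteq B_0$, [3, Corollary 3] gives a superset of $\operatorname{conv}(T)$ in the original variables, and an exact description is left open there. The proof of Theorem 1 supplies one when $J_1(g_{-1})=J_2(g_1)$. We include it to illustrate the method, and we have not determined whether it can also be extracted from the general results of [7]. The statement is written in the reflected coordinates.

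**Theorem 2.** *Let $g_1,g_{-1}:\mathbb R^n\to\mathbb R$ be convex, with $g_1$ non-decreasing and $g_{-1}$ non-increasing in every coordinate. Let $B_0$, $C_1$ and $C_{-1}$ be non-empty. Write $t=1-z-\bar z$ and $w=x-zl_1-\bar z u_{-1}$. Then $\operatorname{conv}(T)=\operatorname{cl}(\Gamma^{**})$, where*

$$
\Gamma^{**}=\left\{(x,z,\bar z)\in\mathbb R^{n+2}\ \middle|\
\begin{array}{ll}
z\,g_1\big(l_1+(w-tu_0)|_I/z\big)\le 0 & \forall\, I\subseteq N,\\
\bar z\,g_{-1}\big(u_{-1}+(w-tl_0)|_I/\bar z\big)\le 0 & \forall\, I\subseteq N,\\
zl_1+\bar z l_{-1}+tl_0\le x\le zu_1+\bar z u_{-1}+tu_0,\\
z,\bar z>0,\quad t\ge0
\end{array}\right\}.
$$

*Proof.* For $z,\bar z>0$ and $t\ge0$, put

$$a=l_1+\frac{(w-tu_0)^+}{z},\qquad b=u_{-1}-\frac{(w-tl_0)^-}{\bar z}.$$

As in step (i), the two families of inequalities say that $g_1(a)\le0$ and $g_{-1}(b)\le0$, and the bounds say that $a\le u_1$ and $b\ge l_{-1}$. So the point lies in $\Gamma^{**}$ if and only if $a\in C_1$ and $b\in C_{-1}$. Moreover,

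$$x-za-\bar z b=w-(w-tu_0)^++(w-tl_0)^-=\min\{tu_0,\max\{w,tl_0\}\}\in tB_0 .$$

Hence $\Gamma^{**}\subseteq\operatorname{conv}(T)$.

Conversely, a point of $\operatorname{conv}(T)$ with $z,\bar z>0$ has $x=za'+\bar z b'+tc$ for some $a'\in C_1$, $b'\in C_{-1}$ and $c\in B_0$. Then $w=z(a'-l_1)-\bar z(u_{-1}-b')+tc$, which gives

$$w-tu_0\le z(a'-l_1),\qquad tl_0-w\le\bar z(u_{-1}-b').$$

Both right-hand sides are non-negative, so $l_1\le a\le a'$ and $b'\le b\le u_{-1}$. Thus $a\in C_1$ and $b\in C_{-1}$, and the point lies in $\Gamma^{**}$.

Finally, $\operatorname{conv}(T)$ is compact and convex and contains a point with $z=\bar z=\frac12$. It is therefore the closure of its points with $z,\bar z>0$. $\square$

## 5. Conclusions

For two oppositely monotone convex constraints over bounded boxes, the identity $w=w^+-w^-$ selects a decomposition of $x$ that is best for both terms. Comparing it with an arbitrary decomposition proves the theorem of [3] in full, and with it the theorem of [6]. Under the same monotonicity condition, the comparison also yields the convex hull when a box is added as a third term.
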